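# Large deviations for M-estimators without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimators which minimize an i.i.d. empirical criterion over a separable metric space, up to an error tending to zero. The loss need not be convex or differentiable. We impose local regularity conditions which hold, for instance, for losses on $\mathbb R^d$ whose local Hölder constants have moments of all orders. We prove that all these estimators satisfy the large deviation principle with a good rate function if and only if two conditions hold. The first is exponential tightness. The second says that parameter values dominated by a randomized choice of the parameter do not affect the infimum of an entropy functional over open sets. We identify the rate function. For open parameter sets the result contains the theorem of Arcones for convex losses, whose formula for the rate can fail without convexity. The second condition is automatic for maximum likelihood in identifiable families of positive densities, and for Fréchet means of a fully supported law on a compact metric space.

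*Key words and phrases:* M-estimators, nonconvex loss, large deviations, maximum likelihood, Kullback–Leibler information, Fréchet means.

## 1. Introduction

This paper concerns the large deviation principle (LDP) for global minimizers of empirical criteria. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $(S,\mathcal S)$, let $(\Theta,\rho)$ be a separable metric space, and let $g:S\times\Theta\to\mathbb R$. Put $G_n(t)=n^{-1}\sum_{j=1}^n g(X_j,t)$. By an *M-estimator* we mean a sequence of measurable functions $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$ such that, for large $n$,

$$G_n(\hat\theta_n)\le \inf_\Theta G_n+\epsilon_n\quad\text{a.s.},\tag{1.1}$$

where $\epsilon_n\ge0$ are constants tending to zero. Exact minimizers are included.

Large deviations of one dimensional M-estimators were studied by Sievers (1978) and Rubin and Rukhin (1983). Kester and Kallenberg (1986) treated maximum likelihood estimators (mle's) in exponential families. Arcones (2006, Theorem 3.1) proved the LDP for convex losses on $\mathbb R^d$, with rate function

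$$I_h(t)=-\inf_{v\in\mathbb R^d}\ln E[\exp(v'h(X,t))],\tag{1.2}$$

where $h(\cdot,t)$ is the derivative of $g(\cdot,t)$ in $t$. Besides convexity, he assumes exponential moments, differentiability in an Orlicz norm and a tightness condition. He also assumes that solving the estimating equation at two nearby points costs strictly more than solving it at one. As he reports, Borovkov and Mogulskii (1992) obtained upper and lower bounds for compact parameter sets, and Joutard (2004) also treated the compact case.

More recently, Evans and Jaffe (2024) proved an upper bound for sets of Fréchet means and left open when the lower bound holds. Jaffe and Santoro (2024) proved the LDP for Bures–Wasserstein barycenters, which in their setting are unique and characterized by a first order equation, and extended the method to some other geometries. Zekhnini et al. (2026) gave concentration inequalities for nonconvex losses, which do not identify the exponent.

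The main obstacle in the nonconvex case is the lower bound. The cheapest change of law which makes $t$ a global minimizer often makes a distant point a global minimizer as well. The minimizer is discontinuous at such a law, so the contraction principle does not apply. We show that these ties can be broken at an arbitrarily small cost, unless the loss at $t$ is almost surely no smaller than an average of losses at other points. This leads to a condition which is also necessary.

In Section 2 we state the main result, Theorem 2.1. Under local regularity assumptions, it gives necessary and sufficient conditions for all M-estimators to satisfy the LDP with a good rate function. We know of no earlier characterization of this kind. The rate is the lower semicontinuous hull of

$$I_g(t)=-\inf_{\mu}\ln E\Big[\exp\Big(\int (g(X,s)-g(X,t))\,d\mu(s)\Big)\Big],\tag{1.3}$$

where $\mu$ runs over the finite nonnegative Borel measures on $\Theta$ with compact support. The assumptions admit discontinuous losses, infinite dimensional parameters and losses with no exponential moment.

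In Section 3 we compare (1.2) with (1.3), and we recover the theorem of Arcones for open parameter sets. In Section 4 we treat mle's, for which identifiability takes the place of log-concavity. Section 5 contains the proofs.

Several of the tools are classical. We use the covering argument of Wald (1949), the conditioning inequality of Csiszár (1984) and a theorem of the alternative in the style of Fan (1953). Domination is borrowed from decision theory. The last step in the proof of necessity is modelled on the construction of peak points in function algebras (Bishop, 1959).

We write $B(t,\delta)$ for an open ball, $I(A)=\inf_A I$, and $\inf\emptyset=\infty$. For events $A_n$, let $\overline L(A_n)$ and $\underline L(A_n)$ be the upper and lower limits of $n^{-1}\ln\mathbb P(A_n)$. A function $J:\Theta\to[0,\infty]$ is a *good rate function* if the sets $\{J\le c\}$, $c<\infty$, are compact. The LDP with rate $J$ means that $\underline L(\hat\theta_n\in A)\ge-J(A)$ for open $A$ and $\overline L(\hat\theta_n\in F)\le -J(F)$ for closed $F$.

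## 2. The LDP for general losses

The following assumption is in force throughout.

**(A0)** The function $g$ is jointly measurable, $E|g(X,t)|<\infty$ for each $t$, and $\inf_\Theta G_n>-\infty$ a.s. for large $n$. There is a countable set $D\subset\Theta$ such that each $t$ is the limit of a sequence $t_k\in D$ with $g(x,t_k)\to g(x,t)$ for all $x$.

The last requirement makes suprema and infima over open sets measurable. It holds when $g(x,\cdot)$ is continuous.

Let $N(B,a)$ be the least number of sets of diameter less than $a$ needed to cover $B$. Our regularity assumptions are:

**(A1)** For each $t$, $\ E[\sup_{s\in B(t,\delta)}|g(X,s)-g(X,t)|]\to0$ as $\delta\to0$.

**(A2)** For each $t$ and $\lambda>0$ there are a ball $B$ centered at $t$ and a measurable function $r:S\to(0,\infty]$ such that
$$E[N(B,r(X))^\lambda]<\infty\qquad\text{and}\qquad E[e^{\lambda\omega(X)}]\le2,$$
where $\omega(x)=\sup\{|g(x,s)-g(x,u)|:s,u\in B,\ \rho(s,u)<r(x)\}$.

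Sometimes we use a stronger condition, which also appears in Theorem 2.1 of Arcones (2006):

**(E)** For each $t$ and $\lambda>0$, $\ E[\exp(\lambda\sup_{s\in B(t,\delta)}|g(X,s)-g(X,t)|)]\to1$ as $\delta\to0$.

For example, (E) holds if $g$ is bounded and, for each fixed $t$, $g(X,\cdot)$ is a.s. continuous at $t$.

For a probability measure $Q\ll P$, let $K(Q)=\int\ln(dQ/dP)\,dQ$ and $G_Q(t)=\int g(x,t)\,dQ(x)$. Let $\mathcal Q$ be the set of those $Q$ for which $dQ/dP$ is bounded. Define

$$I_\delta(t)=\inf\Big\{K(Q):Q\in\mathcal Q,\ \inf_{B(t,\delta)}G_Q<\inf_\Theta G_Q+\delta\Big\},\qquad I(t)=\sup_{\delta>0}I_\delta(t).\tag{2.1}$$

For an open set $A$, the event that $A$ contains a near minimizer is
$$H_n(A,\delta)=\Big\{\inf_AG_n<\inf_\Theta G_n+\delta\Big\}.$$
We abbreviate the exponent in (1.3) by
$$Z_{\mu,t}(x)=\int(g(x,s)-g(x,t))\,d\mu(s).$$
Under (A1), $E|g(X,s)|$ is bounded on compact sets, so $Z_{\mu,t}$ is $P$-integrable.

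We call $t$ *dominated* if there is a probability measure $\mu$, whose support is compact and does not contain $t$, such that
$$\int g(X,s)\,d\mu(s)\le g(X,t)\quad\text{a.s.}$$
Otherwise $t$ is *undominated*. The two conditions in the main theorem are:

**(T)** For each $M>0$ there is a nonempty compact set $C_M$ such that $\lim_{\delta\to0}\overline L(H_n(A,\delta))\le-M$ for each open set $A$ whose closure misses $C_M$.

**(U)** For each open set $A$, $\ I(A)=\inf\{I(t):t\in A,\ t\text{ undominated}\}$.

In particular, (U) holds if every point at which $I$ is finite is undominated.

**Theorem 2.1.** *Assume (A0)–(A2). The following are equivalent:*

*(a) Each M-estimator satisfies the LDP with some good rate function.*

*(b) Conditions (T) and (U) hold.*

*In this case the rate function of every M-estimator is $I$, and*
$$I(t)=\lim_{\delta\to0}\ \inf_{s\in B(t,\delta)}I_g(s).\tag{2.2}$$

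Statement (a) refers to the whole class (1.1). A particular estimator may satisfy an LDP when (U) fails. The next theorem describes what remains true without (U).

**Theorem 2.2.** *Assume (A0)–(A2) and (T). Then:*

*(i) $I$ is a good rate function, and $\overline L(\hat\theta_n\in F)\le-I(F)$ for each M-estimator and each closed set $F$.*

*(ii) There is an estimator satisfying (1.1), depending on the sample and on an independent random integer, which satisfies the LDP with rate $I$.*

*(iii) $I\le I_g$. If (E) holds, then $I=I_g$.*

If $\mu$ dominates $t$, then using $\lambda\mu$ in (1.3) and letting $\lambda\to\infty$ gives $I_g(t)\ge-\ln P\{Z_{\mu,t}=0\}$. Thus, under (E) and (T), condition (U) can fail only if such an exact tie has positive probability.

The assumptions can be checked as follows.

**Lemma 2.1.** *Assume (A0).*

*(i) Condition (E) implies (A1) and (A2).*

*(ii) Let $\Theta\subset\mathbb R^d$. Suppose that each point has a neighborhood on which $|g(x,s)-g(x,u)|\le \ell(x)|s-u|^\alpha$, where $\alpha>0$ and $\ell(X)$ has moments of all orders. Then (A1) and (A2) hold.*

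*(iii) Condition (T) holds if $\Theta$ is compact. It also holds if, for some $\theta\in\Theta$ and $\lambda>0$,*
$$\inf_{C\text{ compact}}E\Big[\sup_{t\notin C}\exp\big(\lambda(g(X,\theta)-g(X,t))\big)\Big]=0.$$

**Example 1.** Let $S=\Theta$ be a compact metric space, let $P$ have full support, and let $g(x,t)=\rho(x,t)^p$ with $p>0$. The minimizers of $G_n$ are the empirical Fréchet means. Conditions (A0), (E) and (T) are clear. If $\mu$ dominated $t$, then by continuity $\int\rho(x,s)^p\,d\mu(s)\le\rho(x,t)^p$ for every $x$, which is false at $x=t$. Hence every measurable selection of empirical Fréchet means satisfies the LDP with rate $I_g$. No curvature or uniqueness assumption is involved.

**Example 2.** Let $X$ be Bernoulli with mean $p\in(0,1)$, let $\Theta=[0,1]$, and let $g(x,t)=|x-t|$. Each $t\in(0,1)$ is dominated by $(1-t)\delta_0+t\delta_1$. Taking for $Q$ the fair coin shows that $I(t)<\infty$, so (U) fails. Indeed, the usual sample median satisfies no LDP. For odd $n$ it never lies in $(0,1)$, while for even $n$ it equals $1/2$ with probability at least $(p(1-p))^{n/2}$.

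## 3. Differentiable and convex losses

In this section $\Theta$ is an open subset of $\mathbb R^d$. Let $\mathcal L^{\Phi_1}$ be the Orlicz space of functions $f$ with $E[e^{\lambda|f(X)|}]<\infty$ for some $\lambda>0$. We say that $g$ has derivative $h(\cdot,t)$ at $t$ if, for each $\lambda>0$,

$$\lim_{v\to0}E\big[\exp\big(\lambda|v|^{-1}|g(X,t+v)-g(X,t)-v'h(X,t)|\big)\big]=1.\tag{3.1}$$

This is differentiability in the norm of $\mathcal L^{\Phi_1}$.

**Theorem 3.1.** *Assume (A0) and (E). Suppose that $g(\cdot,s)\in\mathcal L^{\Phi_1}$ for all $s$, and that (3.1) holds at $t$. Then $I_g(t)\ge I_h(t)$.*

*Suppose also that the infimum in (1.2) is attained at an interior point $v_t$ of the set $\{v:E[e^{v'h(X,t)}]<\infty\}$. Let $Q_t$ be the law whose $P$-density is proportional to $e^{v_t'h(\cdot,t)}$. Then $I_g(t)=I_h(t)$ if and only if $t$ is a global minimizer of $G_{Q_t}$.*

The hypotheses (i)–(vi) below are those of Arcones (2006, Theorem 3.1), with (iv) in the form used in its proof.

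**Theorem 3.2.** *Let $\Theta$ be open and convex. Let $g$ be measurable in $x$ and convex in $t$, and let $\theta\in\Theta$. Suppose that:*

*(i) $G_n$ attains its infimum a.s.*

*(ii) $E[g(X,t)]\ge E[g(X,\theta)]$ for all $t$.*

*(iii) $g(\cdot,t)\in\mathcal L^{\Phi_1}$ for all $t$.*

*(iv) There are compact convex sets $\Theta_m\subset\Theta$ containing $\theta$ such that*
$$\sup_{t\in\partial \Theta_m}\ \inf_{\lambda\in\mathbb R}E[\exp(\lambda(g(X,t)-g(X,\theta)))]\to0 .$$

*Then all M-estimators satisfy the LDP with a good rate function if and only if (U) holds, and in that case the rate is $I_g$. Consider the further conditions:*

*(v) Relation (3.1) holds at each $t$.*

*(vi) If $I_h(t)<\infty$, then for all small $\epsilon>0$,*
$$I_h(t)<\inf_{|u-t|=\epsilon}\Big(-\inf_{v,w\in\mathbb R^d}\ln E[\exp(v'h(X,t)+w'h(X,u))]\Big).$$

*Under (v), $I_g=I_h$. Under (v) and (vi), condition (U) holds.*

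## 4. Maximum likelihood estimators

Let $f(\cdot,t)$, $t\in\Theta$, be strictly positive probability densities with respect to a $\sigma$-finite measure $\nu$, and let $P_t$ be the corresponding laws. Fix $\theta\in\Theta$ and put $g(x,t)=\ln(f(x,\theta)/f(x,t))$. The M-estimators are then the exact and approximate mle's. The true law $P$ need not belong to the family.

**Theorem 4.1.** *Suppose that $P$ is equivalent to $\nu$, that $P_s\ne P_t$ for $s\ne t$, and that (A0)–(A2) hold. Then every point is undominated. Consequently, all approximate mle's satisfy the LDP with a good rate function if and only if (T) holds. The rate is then given by (2.2), and $I_g(t)\le K(P_t)$.*

When $P=P_\theta$, the choice $\mu=\frac12\delta_\theta$ in (1.3) gives

$$I_g(t)\ge-\ln\int\sqrt{f(x,t)f(x,\theta)}\,d\nu(x).\tag{4.1}$$

In the following examples $P=P_\theta$.

**Example 3.** Let $f(x,t)=f(x-t)$ and $\theta=0$, where $f$ is a positive continuous density on $\mathbb R^d$ vanishing at infinity. Suppose that $\int f^{1-\lambda}<\infty$ for some $\lambda\in(0,1)$. Suppose also that, for some $\alpha>0$ and each $R$, the $\alpha$-Hölder constant of $\ln f$ on $B(X,R)$ has moments of all orders.

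Lemma 2.1(ii) gives (A1) and (A2). The functions $\sup_{|t|>m}(f(x-t)/f(x))^\lambda$ tend to zero as $m\to\infty$ and are bounded by a multiple of $f(x)^{-\lambda}$. So Lemma 2.1(iii) gives (T), and the mle satisfies the LDP. The density need not be log-concave or unimodal.

Formula (1.2) can fail here. For the Cauchy density (E) holds, and (4.1) shows that $I(t)=I_g(t)\to\infty$ as $t\to\infty$. On the other hand,
$$h(x,t)=\frac{2(t-x)}{1+(x-t)^2},\qquad E[h(X,t)]=\frac{2t}{4+t^2},$$
and $h(x,t)\le-4/5$ for $x\in[t+1,t+2]$. Let $R_t$ be $P$ conditioned on this interval. For $t>0$ there is $\eta\le5/(2t)$ such that $h(\cdot,t)$ has mean zero under the probability measure $Q=(1-\eta)P+\eta R_t$. By Lemma 5.1(i) and convexity,
$$I_h(t)\le K(Q)\le\eta K(R_t)=O(t^{-1}\ln t)\to0.$$

**Example 4.** Let $X=(W,Y)$ with $Y=m(W,\theta)+\xi$, where $\xi$ is standard normal and independent of $W$. Let $\Theta\subset\mathbb R^d$ be compact. Suppose that $|m(w,s)-m(w,t)|\le \ell(w)|s-t|$, where $\ell(W)$ has moments of all orders, and that $\mathbb P\{m(W,s)\ne m(W,t)\}>0$ for $s\neq t$.

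The Lipschitz constant of $g(X,\cdot)$ is at most $\ell(W)(|\xi|+\ell(W)\operatorname{diam}\Theta)$. Hence the nonlinear least squares estimator satisfies the LDP, although the loss may have no exponential moment. By (4.1) and (2.2), its rate is at least
$$-\ln E\big[\exp\big(-(m(W,t)-m(W,\theta))^2/8\big)\big],$$
which is positive for $t\ne\theta$.

**Example 5.** Let $\Theta$ be the compact space of probability measures on $[-1,1]$, with a metric for weak convergence. Let $f(x,t)=\int\varphi(x-y)\,dt(y)$, where $\varphi$ is the standard normal density. Taking Fourier transforms shows that the family is identifiable. The loss is continuous in $t$ and $|g(x,s)-g(x,t)|\le2|x|+1$, so (E) holds by dominated convergence. The nonparametric mle of the mixing distribution therefore satisfies the LDP with rate $I_g$.

## 5. Proofs

**Proof of Lemma 2.1.** In (i) and (ii), condition (A1) is immediate. To obtain (A2) in (i), take $r=\infty$ and a small ball. In (ii), take $r(x)=(2\lambda(1+\ell(x)))^{-1/\alpha}$. Then $\lambda\omega\le1/2$, and the moment condition follows from $N(B,a)\le c(1+a^{-1})^d$.

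In (iii), take $C_M=\Theta$ if $\Theta$ is compact. Otherwise choose a nonempty compact set $C_M$ for which the displayed expectation is at most $e^{-M}$. On $H_n(\Theta\setminus C_M,\delta)$, some $t\notin C_M$ has $G_n(t)<G_n(\theta)+\delta$. By Markov's inequality, this event has probability at most $e^{n(\lambda\delta-M)}$. □

From here to the end of the proof of Theorem 2.1, we assume (A0)–(A2). The first three lemmas are standard. Part (iii) of the next one is the argument of Csiszár (1984).

**Lemma 5.1.** *(i) If $K(Q)<\infty$ and the negative part of $Z$ is $Q$-integrable, then $\int Z\,dQ\le K(Q)+\ln E[e^{Z(X)}]$. If $Z$ is $P$-integrable, then*
$$\ln E[e^{Z(X)}]=\sup_{Q\in\mathcal Q}\Big(\int Z\,dQ-K(Q)\Big).$$

*(ii) Let $Q\in\mathcal Q$ and $A_n\in\mathcal S^{n}$. If $Q^n(A_n)\to1$, then $\underline L(A_n)\ge-K(Q)$. If $\overline L(A_n)<-K(Q)$, then $Q^n(A_n)\to0$.*

*(iii) For $s\in\Theta$, open $A$ and $c\in\mathbb R$,*
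$$\mathbb P\Big\{G_n(s)\le\inf_AG_n+c\Big\}\le\exp\Big(-n\inf\Big\{K(Q):Q\in\mathcal Q,\ G_Q(s)\le\inf_AG_Q+c\Big\}\Big).$$

**Proof.** The inequality in (i) follows from Jensen's inequality. The supremum is approached by densities proportional to $e^Z\mathbf 1_{\{|Z|\le m\}}$.

For (ii), let $q=dQ/dP$ and $\gamma>0$. Then
$$Q^n(A_n)\le Q^n\Big\{\sum_{j=1}^n\ln q(X_j)>n(K(Q)+\gamma)\Big\}+e^{n(K(Q)+\gamma)}P^n(A_n),$$
and the first term on the right tends to zero.

In (iii), suppose that the event has probability $p>0$, and let $\Pi$ be the law of the sample conditioned on it. By symmetry, all marginals of $\Pi$ equal one law $Q$, and $dQ/dP\le1/p$. The relative entropy of $\Pi$ with respect to $P^n$ is $-\ln p$. By superadditivity it is at least $nK(Q)$. Finally, for $u\in A$,
$$G_Q(s)-G_Q(u)=\int(G_n(s)-G_n(u))\,d\Pi\le c.\qquad\square$$

**Lemma 5.2.** *Let $Q\in\mathcal Q$. Then $G_Q$ is continuous. For each nonempty compact set $C$ and each $\epsilon>0$, there is an open set $V\supset C$ such that $Q^n\{\inf_VG_n\ge\min_CG_Q-\epsilon\}\to1$.*

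**Proof.** Condition (A1) also holds under $Q$, which gives continuity. Cover $C$ by finitely many balls $B_i$ with centers $t_i\in C$, such that $w_i(x)=\sup_{s\in B_i}|g(x,s)-g(x,t_i)|$ satisfies $\int w_i\,dQ<\epsilon$. Let $V=\bigcup B_i$, and apply the law of large numbers to the functions $g(\cdot,t_i)-w_i$. □

**Lemma 5.3.** *Let $C$ be a nonempty compact metric space. Let $\phi_Q$, $Q\in\mathcal Q$, be continuous functions on $C$ such that $Q\mapsto\phi_Q(u)$ is convex for each $u$. Then either some $\phi_Q$ is strictly negative on $C$, or there is a probability measure $\pi$ on $C$ with $\int\phi_Q\,d\pi\ge0$ for all $Q\in\mathcal Q$.*

**Proof.** The continuous functions which majorize some $\phi_Q$ form a convex set. If the first alternative fails, this set misses the open convex cone of strictly negative functions. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonpositive on the cone and nonnegative on the convex set. It is given by a nonnegative measure, which we normalize. □

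The next lemma is the only place where (A2) is used. It allows nets whose size grows exponentially, at an arbitrarily small rate.

**Lemma 5.4.** *Let $C$ be nonempty and compact, let $W\supset C$ be open, and let $M,\delta,\eta>0$. There are an open set $V$ with $C\subset V\subset W$ and nonrandom sets $T_n\subset V$ with $|T_n|=O(e^{\eta n})$, such that*
$$\overline L\Big(\min_{T_n}G_n>\inf_VG_n+\delta\Big)\le-M.$$

**Proof.** By taking finite unions, it suffices to treat $C=\{t\}$. Choose $\lambda$ with $\lambda\eta\ge M$ and $\lambda\delta\ge M+\ln2$, and take $B$ and $r$ from (A2). Both inequalities in (A2) persist when $B$ shrinks, so we may take $V=B\subset W$.

Let $k_n=\lceil e^{\eta n}\rceil$. The set $\Gamma_n=\{a\in(0,\infty]:N(B,a)\le k_n\}$ is an interval containing $\infty$. Choose $a_n\in \Gamma_n$, at or near its left endpoint, so that
$$\mathbb P\{r(X)\in \Gamma_n,\ r(X)<a_n\}\le k_n^{-\lambda}.$$
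Markov's inequality then gives $\mathbb P\{r(X)<a_n\}\le c\,k_n^{-\lambda}$, where $c=1+E[N(B,r(X))^\lambda]$.

Cover $B$ by at most $k_n$ nonempty subsets of diameter less than $a_n$, and form $T_n$ by choosing a point in each. If $r(X_j)\ge a_n$ for all $j\le n$, then
$$\min_{T_n}G_n\le\inf_BG_n+n^{-1}\sum_{j=1}^n\omega(X_j).$$
The event in the lemma therefore has probability at most $cne^{-\lambda\eta n}+2^ne^{-\lambda\delta n}$. □

For each M-estimator, open set $A$ and $\delta>0$, we have $\{\hat\theta_n\in A\}\subset H_n(A,\delta)$ a.s. for large $n$. Suppose that (T) holds and that $V\supset C_M$ is open. Then $\Theta\setminus V\subset\{t:\rho(t,C_M)>a\}$ for some $a>0$. Hence

$$\overline L(\hat\theta_n\notin V)\le-M,\qquad \overline L\Big(\inf_VG_n>\inf_\Theta G_n\Big)\le-M.\tag{5.1}$$

**Lemma 5.5.** *Assume (T). If $Q\in\mathcal Q$ and $K(Q)<M$, then $\inf_\Theta G_Q=\min_{C_M}G_Q$. Moreover, for open $A$ and $\delta>0$,*
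$$\underline L(H_n(A,\delta))\ge-I(A).\tag{5.2}$$

**Proof.** Let $m=\min_{C_M}G_Q$. By Lemma 5.2, (5.1) and Lemma 5.1(ii), we have $Q^n\{\inf_\Theta G_n\ge m-\epsilon\}\to1$ for each $\epsilon>0$. For every $u$, $\inf_\Theta G_n\le G_n(u)$, and $G_n(u)\to G_Q(u)$ in probability under $Q$. It follows that $\inf_\Theta G_Q=m$, and that $\inf_\Theta G_n\to m$ in probability under $Q$. Since $M$ is arbitrary, $\inf_\Theta G_n\to\inf_\Theta G_Q$ in probability under every $Q\in\mathcal Q$.

Now let $t\in A$ and $c>I(t)$. By (2.1), there are $Q\in\mathcal Q$ and $s\in A$ with $K(Q)<c$ and $G_Q(s)<\inf_\Theta G_Q+\delta$. Then $Q^n(H_n(A,\delta))\to1$, and Lemma 5.1(ii) gives (5.2). □

**Lemma 5.6.** *Assume (T). If $I_g(t)<c<\infty$ and $\delta>0$, there is $Q\in\mathcal Q$ with $K(Q)<c$ and $G_Q(t)<\inf_\Theta G_Q+\delta$.*

**Proof.** Note that $c>0$, since $\mu=0$ is allowed in (1.3). Adjoin an isolated point $*$ to the set $C_c$ given by (T). Put
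$$\phi_Q(*)=K(Q)-c,\qquad \phi_Q(u)=G_Q(t)-G_Q(u)-\delta\quad(u\in C_c).$$
If some $\phi_Q$ is strictly negative, Lemma 5.5 finishes the proof. Otherwise, Lemma 5.3 gives a probability measure $\mu+\kappa\delta_*$, with $\mu$ carried by $C_c$, such that
$$\int Z_{\mu,t}\,dQ+\delta\mu(C_c)\le\kappa(K(Q)-c)\qquad\text{for all }Q\in\mathcal Q.$$
If $\kappa>0$, Lemma 5.1(i) gives $\ln E[\exp Z_{\mu/\kappa,t}(X)]\le-c$, so $I_g(t)\ge c$. If $\kappa=0$, then $Z_{\mu,t}\le-\delta$ a.s., and large multiples of $\mu$ give $I_g(t)=\infty$. Both cases contradict the hypothesis. □

We will need estimators which favor a given open set $A$. Enumerate $D$, and let $\epsilon_n>0$ tend to zero. Let $\hat\theta_n^A$ be the first point $s$ of $D\cap A$ with $G_n(s)<\inf_\Theta G_n+\epsilon_n$. If there is none, let it be the first such point of $D$. By (A0) this is an M-estimator, and

$$\{\hat\theta_n^A\in A\}=H_n(A,\epsilon_n)\quad\text{a.s.}\tag{5.3}$$

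**Proof of Theorem 2.2.** (i) If $\rho(s,t)<\delta$, then $I(s)\ge I_\delta(s)\ge I_{2\delta}(t)$. Hence $I$ is lower semicontinuous. By (5.2) and (T), $I\ge M$ outside $C_M$. So $I$ is good.

Let $F$ be closed, let $0<M<I(F)$, and let $\eta>0$. For $t\in F\cap C_M$, choose $\delta$ with $I_{3\delta}(t)>M$. Apply Lemma 5.4 with $C=\{t\}$ and $W=B(t,\delta)$, and call the resulting open set $V_t$. On $H_n(V_t,\delta)$, outside the exceptional event of that lemma, some $s\in T_n$ satisfies $G_n(s)\le\inf_\Theta G_n+2\delta$. By Lemma 5.1(iii), this has probability at most $e^{-nM}$ for each $s\in T_n$. Therefore
$$\overline L(\hat\theta_n\in V_t)\le-M+\eta.$$
Finitely many of the sets $V_t$ cover $F\cap C_M$. Their union with $\Theta\setminus F$ is an open set containing $C_M$. By (5.1), $\overline L(\hat\theta_n\in F)\le-M+\eta$. Let $\eta\to0$ and $M\uparrow I(F)$.

(ii) Let $A_1,A_2,\dots$ be a base of the topology. By (5.2), there are $n_1<n_2<\cdots$ such that
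$$\mathbb P(H_n(A_i,1/k))\ge\exp\big(-n(I(A_i)+1/k)\big)\qquad\text{for }i\le k,\ n\ge n_k.$$
Put $\epsilon_n=1/k$ for $n_k\le n<n_{k+1}$. Independently of the sample, draw the index $i$ with probability $2^{-i}$, and use $\hat\theta_n^{A_i}$. By (5.3), the lower bound holds for each $A_i$, and hence for every open set. The proof of the upper bound in (i) used only (1.1), so it applies to this estimator.

(iii) Lemma 5.6 gives $I\le I_g$. Assume (E). Fix $\mu$, with total mass $b$, and $a\in(0,1)$. Let $Q\in\mathcal Q$ and $s\in B(t,\delta)$ satisfy $G_Q(s)<\inf_\Theta G_Q+\delta$. Then $\int Z_{\mu,s}\,dQ\ge-b\delta$. Since $Z_{\mu,s}=Z_{\mu,t}+b(g(\cdot,t)-g(\cdot,s))$, Lemma 5.1(i) and Hölder's inequality give
$$\begin{aligned}K(Q)&\ge-ab\delta-\ln E[e^{aZ_{\mu,s}(X)}]\\&\ge-ab\delta-a\ln E[e^{Z_{\mu,t}(X)}]-(1-a)\ln E\Big[\exp\Big(\frac{ab}{1-a}|g(X,s)-g(X,t)|\Big)\Big].\end{aligned}$$
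Letting $\delta\to0$ and then $a\to1$, we get $I(t)\ge-\ln E[e^{Z_{\mu,t}(X)}]$. □

The following lemma breaks the ties.

**Lemma 5.7.** *Assume (T). Let $A$ be open and let $t\in A$ be undominated. Then $I_g(A)\le I(t)$, and $\underline L(\hat\theta_n\in A)\ge-I(t)$ for every M-estimator.*

**Proof.** We may assume that $I(t)<\infty$. Take $I(t)<c<M$ and put $C=C_M\setminus A$. We claim that there are $Q\in\mathcal Q$ and $s\in A$ with

$$K(Q)<M,\qquad G_Q(s)<\inf_CG_Q.\tag{5.4}$$

If $C$ is empty, take $Q=P$ and $s=t$. Otherwise apply Lemma 5.3 to $\phi_R(u)=G_R(t)-G_R(u)$, for $R\in\mathcal Q$ and $u\in C$. The second alternative would give $\int Z_{\pi,t}\,dR\le0$ for all $R\in\mathcal Q$. Then $Z_{\pi,t}\le0$ a.s., and $t$ would be dominated. Hence some $R\in\mathcal Q$ satisfies $G_R(t)<\min_CG_R$. By continuity, there is $\gamma>0$ such that $B(t,\gamma)\subset A$ and
$$G_R\le\min_CG_R-\gamma\quad\text{on }B(t,\gamma).$$

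Choose $\eta\in(0,1)$ with $c+\eta K(R)<M$. Since $I_{\eta\gamma}(t)<c$, there are $Q_0\in\mathcal Q$ and $s\in B(t,\eta\gamma)$ with $K(Q_0)<c$ and $G_{Q_0}(s)<\inf_\Theta G_{Q_0}+\eta\gamma$. Put $Q=(1-\eta)Q_0+\eta R$. By convexity, $K(Q)<M$. For $u\in C$,
$$G_Q(u)-G_Q(s)\ge-(1-\eta)\eta\gamma+\eta\gamma=\eta^2\gamma.$$
This proves (5.4).

By (5.4) and Lemma 5.2, there are an open set $V\supset C$ and $\beta>0$ such that $Q^n\{\inf_VG_n>G_n(s)+\beta\}\to1$. (Take $V=\emptyset$ if $C=\emptyset$.) Thus $Q^n\{\hat\theta_n\in V\}\to0$. Since $A\cup V\supset C_M$, (5.1) and Lemma 5.1(ii) give $Q^n\{\hat\theta_n\notin A\cup V\}\to0$. Therefore $Q^n\{\hat\theta_n\in A\}\to1$, and so $\underline L(\hat\theta_n\in A)\ge-M$.

By Lemma 5.5, $G_Q$ has a global minimizer $u\in C_M$. By (5.4), $u\in A$. Since $\int Z_{\mu,u}\,dQ\ge0$ for all $\mu$, Lemma 5.1(i) gives $I_g(u)\le K(Q)<M$. Finally, let $M\downarrow I(t)$. □

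**Proof of Theorem 2.1.** Suppose that (b) holds. Theorem 2.2 shows that $I$ is good and gives the upper bound. Lemma 5.7 and (U) give the lower bound, and also $I_g(A)\le I(A)$ for every open $A$. Since $I\le I_g$ and $I$ is lower semicontinuous, (2.2) follows.

Suppose now that (a) holds. Given two M-estimators, we can form a third by using the first for even $n$ and the second for odd $n$. A rate function is determined by the LDP along any subsequence (Dembo and Zeitouni, 1998, Lemma 4.1.4). Hence all M-estimators have the same good rate function $J$. We proceed in three steps.

*Step 1: (T) holds and $J\le I$.* Let $A$ be open, and let $b<\lim_{\delta\to0}\overline L(H_n(A,\delta))$ be a real number. Choose $n_1<n_2<\cdots$ with $\mathbb P(H_{n_k}(A,1/k))>e^{bn_k}$. Choose positive $\epsilon_n\to0$ with $\epsilon_{n_k}=1/k$. By (5.3) and the upper bound for $\hat\theta_n^A$, we have $b\le-J(\bar A)$. Thus
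$$\lim_{\delta\to0}\overline L(H_n(A,\delta))\le-J(\bar A).$$
This gives (T), with $C_M=\{J\le M\}$. Now (5.2) applies and yields $J(\bar A)\le I(A)$. Letting $A$ shrink to a point and using the lower semicontinuity of $J$, we get $J\le I$.

*Step 2: if $I(t)<\infty$, $\epsilon>0$ and $A=\{u:\rho(u,t)>\epsilon\}$, then there is $Q\in\mathcal Q$ with*
$$K(Q)<I(t)+\epsilon,\qquad\inf_\Theta G_Q<\inf_AG_Q.\tag{5.5}$$

Suppose not, and put $M=I(t)+\epsilon$. Fix $\delta,\eta>0$. By Lemma 5.4 with $C=C_M$, together with (5.1), there are sets $T_n$ with $|T_n|=O(e^{\eta n})$ and
$$\overline L\Big(\min_{T_n}G_n>\inf_\Theta G_n+\delta/2\Big)\le-M.$$
If neither this event nor $H_n(A,\delta)$ occurs, then some $s\in T_n$ satisfies $G_n(s)\le\inf_AG_n-\delta/2$. Because (5.5) has no solution, Lemma 5.1(iii) bounds the probability of this by $e^{-nM}$ for each $s$. Letting $\eta\to0$, we obtain
$$\overline L(H_n(A,\delta)^c)\le-M\qquad\text{for each }\delta>0.$$

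Choose $n_1<n_2<\cdots$ with $\mathbb P(H_{n_k}(A,1/k)^c)\le e^{-n_k(M-\epsilon/2)}$, and positive $\epsilon_n\to0$ with $\epsilon_{n_k}=1/k$. By (5.3),
$$\underline L\big(\hat\theta_n^A\in B(t,\epsilon)\big)\le-I(t)-\epsilon/2<-J(t).$$
This contradicts the lower bound for $\hat\theta_n^A$.

*Step 3: (U) holds.* Let $I(t_0)<\infty$ and $a_0>0$. We construct points $t_k$ with $I(t_k)<\infty$ and numbers $a_k>0$ recursively. Given $t_k$ and $a_k$, let $A_k=\{u:\rho(u,t_k)>a_k\}$, and take $Q_k$ from Step 2 with $t=t_k$ and $\epsilon=a_k$. By Lemma 5.5, $G_{Q_k}$ has a global minimizer $t_{k+1}$. By (5.5) and (2.1),
$$\rho(t_{k+1},t_k)\le a_k,\qquad I(t_{k+1})\le K(Q_k)<I(t_k)+a_k.$$
By continuity, we can choose $0<a_{k+1}\le a_k/2$ so small that

$$G_{Q_k}(u)<\inf_{A_k}G_{Q_k}\qquad\text{whenever }\rho(u,t_{k+1})\le2a_{k+1}.\tag{5.6}$$

The sequence $(t_k)$ is Cauchy. It lies in the set $\{I\le I(t_0)+2a_0\}$, which is compact by Theorem 2.2(i). So it converges to a point $t_*$ of this set, and $\rho(t_*,t_k)\le2a_k$ for all $k$.

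Let $\mu$ be a probability measure whose compact support does not contain $t_*$. For large $k$ this support lies in $A_k$. Then (5.6), with $u=t_*$, gives $\int Z_{\mu,t_*}\,dQ_k>0$, so $\mu$ does not dominate $t_*$. We have found an undominated point $t_*$ with $\rho(t_*,t_0)\le2a_0$ and $I(t_*)\le I(t_0)+2a_0$. Since $a_0$ is arbitrary, (U) follows. □

In the next two proofs we use the following consequence of Lemma 5.1(i):

$$\int|f|\,dQ\le\lambda^{-1}\big(K(Q)+\ln E[e^{\lambda|f(X)|}]\big),\qquad\lambda>0.\tag{5.7}$$

**Proof of Theorem 3.1.** Write $h=h(\cdot,t)$ and $Y_s=g(\cdot,s)-g(\cdot,t)$. Let $v\in\mathbb R^d$, $\kappa\ge0$ and $a\in(0,1)$. For small $\tau>0$, take $\mu=a\tau^{-1}\delta_{t+\tau v}+a\kappa\delta_s$. Then
$$Z_{\mu,t}=a(v'h+\kappa Y_s)+a\Delta_\tau,\qquad\text{where }\Delta_\tau=\tau^{-1}Y_{t+\tau v}-v'h.$$
By Hölder's inequality,
$$E[e^{Z_{\mu,t}}]\le\big(E[e^{v'h+\kappa Y_s}]\big)^a\big(E[e^{a|\Delta_\tau|/(1-a)}]\big)^{1-a}.$$
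The last factor tends to one as $\tau\to0$, by (3.1). Letting $a\to1$ afterwards, we get

$$I_g(t)\ge-\ln E[e^{v'h+\kappa Y_s}].\tag{5.8}$$

The case $\kappa=0$ gives $I_g(t)\ge I_h(t)$.

Under the additional assumption, $\int h\,dQ_t=0$ and $K(Q_t)=I_h(t)<\infty$. By (5.7) and (E), $\int|Y_s|\,dQ_t$ is finite and continuous in $s$. If $t$ minimizes $G_{Q_t}$, Fubini's theorem gives $\int Z_{\mu,t}\,dQ_t\ge0$ for all $\mu$. Hence $I_g(t)\le K(Q_t)=I_h(t)$.

If $t$ does not minimize $G_{Q_t}$, then $\int Y_s\,dQ_t<0$ for some $s$. Since $v_t$ is an interior point, Hölder's inequality shows that $Y_s$ has an exponential moment under $Q_t$. So $\int e^{\kappa Y_s}dQ_t<1$ for some $\kappa>0$. Now (5.8), with $v=v_t$, gives $I_g(t)>I_h(t)$. □

**Proof of Theorem 3.2.** A convex function on $\Theta$ is continuous, so (A0) holds. Near $t$, its Lipschitz constant is at most a fixed multiple of the sum of its absolute values at $t$ and at the vertices of a small cube centered at $t$. By (iii), the local Lipschitz constants of $g(X,\cdot)$ therefore have an exponential moment. This gives (E).

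We next check (T). Given $M>0$, take $m$ such that the supremum in (iv) is less than $e^{-2M}$. By (ii) and Jensen's inequality, the expectation in (iv) is at least one for $\lambda\ge0$. So for each $t\in\partial\Theta_m$ there is $\lambda_t>0$ with
$$E[\exp(2\lambda_t(g(X,\theta)-g(X,t)))]<e^{-2M}.$$
By the Cauchy–Schwarz inequality and (E), there is a ball $B_t$ centered at $t$ with
$$E\Big[\exp\Big(\lambda_t\big(g(X,\theta)-\inf_{s\in B_t}g(X,s)\big)\Big)\Big]\le e^{-M}.$$
Hence $\mathbb P\{\inf_{B_t}G_n<G_n(\theta)+\delta\}\le e^{n(\lambda_t\delta-M)}$.

On $H_n(\Theta\setminus\Theta_m,\delta)$, some $u\notin\Theta_m$ has $G_n(u)<G_n(\theta)+\delta$. By convexity, the same inequality holds at a point where the segment from $\theta$ to $u$ meets $\partial\Theta_m$. Finitely many of the balls $B_t$ cover $\partial\Theta_m$, so (T) holds with $C_M=\Theta_m$. The first assertion now follows from Theorems 2.1 and 2.2(iii).

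Assume (v). By convexity and (3.1), almost surely $g(X,s)-g(X,t)\ge(s-t)'h(X,t)$ for all $s$. Thus $Z_{\mu,t}\ge v'h(\cdot,t)$ a.s., with $v=\int(s-t)\,d\mu(s)$. This gives $I_g\le I_h$, and Theorem 3.1 gives equality.

Assume also (vi). Suppose that $I_h(t)<\infty$ and that $\mu$ dominates $t$. By Lemma 5.6, there are $Q_k\in\mathcal Q$ with
$$K(Q_k)<I_h(t)+1/k,\qquad G_{Q_k}(t)<\inf_\Theta G_{Q_k}+1/k.$$
By (5.7), (iii) and (E), the functions $G_{Q_k}$ are pointwise bounded and equicontinuous. After passing to a subsequence, they converge locally uniformly to a convex function $\phi$, which is minimal at $t$. Domination gives $\int\phi\,d\mu\le\phi(t)$. Hence $\phi$ is minimal at some point $s\neq t$, and so on the whole segment $[t,s]$.

Let $u\in[t,s]$. By (5.7) and (3.1),
$$\sup_k\Big|G_{Q_k}(u+v)-G_{Q_k}(u)-v'\!\int h(\cdot,u)\,dQ_k\Big|=o(|v|)\qquad\text{as }v\to0.$$
Since $\phi(u+v)\ge\phi(u)$, we get $\liminf_kv'\int h(\cdot,u)\,dQ_k\ge-o(|v|)$. Letting $v\to0$ along the positive and negative coordinate axes shows that $\int h(\cdot,u)\,dQ_k\to0$. This holds in particular for $u=t$. By Lemma 5.1(i), for all $v,w$ and all $u\in[t,s]$,
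$$-\ln E[\exp(v'h(X,t)+w'h(X,u))]\le\liminf_kK(Q_k)\le I_h(t).$$
This contradicts (vi). Therefore every point with $I(t)=I_h(t)<\infty$ is undominated, and (U) holds. □

**Proof of Theorem 4.1.** Here $Z_{\mu,t}(x)=\int\ln(f(x,t)/f(x,s))\,d\mu(s)$. Let $\mu$ be a probability measure with compact support, and let $a\in(0,1]$. By Jensen's inequality and Tonelli's theorem,

$$\int e^{-aZ_{\mu,t}}\,dP_t\le\iint f(x,s)^af(x,t)^{1-a}\,d\nu(x)\,d\mu(s).\tag{5.9}$$

Take $a=1/2$, and suppose that $t$ is not in the support of $\mu$. By identifiability, the right side of (5.9) is less than one. Hence $P_t\{Z_{\mu,t}>0\}>0$, and so $P\{Z_{\mu,t}>0\}>0$. Thus $t$ is undominated, and Theorem 2.1 applies.

With $a=1$, (5.9) shows that the negative part of $Z_{\mu,t}$ is $P_t$-integrable and that $\int Z_{\mu,t}\,dP_t\ge0$. By scaling, this holds for every $\mu$ in (1.3). Lemma 5.1(i) now gives $I_g(t)\le K(P_t)$. □
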